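\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\dd}{\,\mathrm{d}}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

\title{Funnel control of the firing rate for Fokker-Planck equations\\ with threshold and reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
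\maketitle

\begin{abstract}
We study output tracking for a population of multi-dimensional diffusions which are reset when they hit a hyperplane, as in noisy integrate-and-fire networks. The input is a uniform force normal to the hyperplane, and the output is the probability flux through it. This system has relative degree one half, and with mean-field coupling it may blow up in open loop. We assume isotropic noise and a bounded, regular perturbation of an Ornstein-Uhlenbeck drift for which the normal is an eigendirection. Under a high-gain condition, we prove that the model-free funnel controller keeps the relative tracking error in a prescribed funnel, which may shrink to zero, with bounded input and state. The reference may be any bounded, uniformly positive signal that is uniformly H\"older continuous with exponent greater than $1/2$. For exponent $1/2$, asymptotic tracking by bounded inputs is in general impossible. The proof rests on a nonlinear maximum principle which bounds the input in terms of the past of the flux.
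\end{abstract}

\section{Introduction}

This paper concerns output tracking for the Fokker-Planck equation of a population of diffusions with threshold and reset. The standard example is the noisy leaky integrate-and-fire model~\cite{BH,CCP}, in which the membrane potential of a neuron follows an Ornstein-Uhlenbeck process between spikes. The quantity that is observed, and passed on to other neurons, is the firing rate, that is, the probability flux through the threshold. The input is a current common to all neurons.

We write $X=(x,\xi)\in(0,\infty)\times\R^{n-1}$, where $x$ is the distance to the threshold and $\xi$ collects further, unmeasured variables. The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
 \partial_t p&=\div\Big(\nabla p+p\big(\Gamma X-b(t,X)+v(t)e_1\big)\Big)+\delta_R(x)\,j(t,\xi-\xi_R),\qquad p(0)=p_0,\\
 p(t,0,\xi)&=0,\qquad j(t,\xi)=\partial_xp(t,0,\xi),\qquad y(t)=\int_{\R^{n-1}}j(t,\xi)\dd\xi,
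\end{aligned}
\end{equation}
with the total force
\begin{equation}\label{eq:force}
 v(t)=g(u(t))+h(t,y(t)).
\end{equation}
Here $u$ is the control, $g$ is an input nonlinearity, and $h$ contains disturbances and the mean-field coupling. We apply the funnel controller
\begin{equation}\label{eq:controller}
 u(t)=N\big(\alpha(w(t)^2)\big)\,w(t),\qquad w(t)=\varphi(t)e(t),
\end{equation}
where $e$ is the tracking error and $1/\varphi$ is the prescribed error margin.

Our main result is Theorem~\ref{thm:main}. Under assumptions (A1)--(A3) below and a high-gain condition, the closed loop has a unique global solution, input and state are bounded, and the error stays uniformly inside the funnel. The initial density must be exponentially localized and have a positive firing rate within the funnel. The reference must be bounded, uniformly positive and uniformly H\"older continuous with exponent $\nu>1/2$. There is no smallness condition on the coupling, the disturbances or the reference, and the controller uses none of the plant parameters. We also show that such references can be tracked exactly, and that $\nu>1/2$ cannot be relaxed to $\nu=1/2$.

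Funnel control goes back to Ilchmann, Ryan and Sangwin~\cite{IRS}; the version~\eqref{eq:controller} is from~\cite{BIR}, and~\cite{survey} is a survey. Our starting point is the work of Berger~\cite{Berger}, who applied~\eqref{eq:controller} to the Fokker-Planck equation of an Ornstein-Uhlenbeck process on $\R^n$, with the mean value as output. There the output solves a closed ordinary differential equation of relative degree one. For the Langevin dynamics treated by Berger and N\"uske~\cite{BN} this equation is not closed, but the input still appears in $\dot y$. Funnel control results for the heat equation~\cite{RS}, for boundary control systems~\cite{PRS} and for the monodomain equations~\cite{BBPR} use energy estimates, with input and output co-located. For passivity of bilinear Fokker-Planck systems with co-located output see~\cite{DGHRT}.

These structures are not available for~\eqref{eq:plant}. The input acts bilinearly in the whole domain, whereas the output is a normal derivative at the boundary. The output need not be differentiable: to leading order it is a fractional integral of order $1/2$ of the input (Lemma~\ref{lem:half}), as is known from linear response theory~\cite{BCFA}. Moreover, the uncontrolled equation with $n=1$ and $h(t,y)=Jy$ has solutions that blow up in finite time, for every $J>0$~\cite{CCP}.

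In place of an equation for $\dot y$ we prove a maximum principle, Theorem~\ref{thm:max}. Roughly speaking, the firing rate cannot reach an upper barrier for the first time while the force points strongly away from the threshold, and similarly for a lower barrier. To prove it we use comparison functions that are invariant under translations in $x$, so that the transport term $v\,\partial_x$ cancels.

The closest analytical results known to us concern the inverse first-passage problem, which amounts to exact open-loop tracking of the flux. For one-dimensional diffusions without reset, Chen, Chadam and Saunders~\cite{CCS} proved by a hodograph transformation that the boundary is locally half a derivative smoother than a positive first-passage density. This exhibits the same exponent $1/2$. Ekstr\"om and Janson~\cite{EJ} obtained a one-sided modulus of continuity for the boundary, which has a counterpart in our Lemma~\ref{lem:interior}. In the feedback problem no modulus of continuity of the flux is known in advance. We therefore need an estimate which uses only one-sided information on the flux and which is uniform on $[0,\infty)$. It must also allow for the reset and for the variables $\xi$.

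\subsection{Nomenclature}

Let $\Omega=(0,\infty)\times\R^{n-1}$ with $n\ge1$. If $n=1$, then $\xi$ and integration over $\xi$ are omitted. We write $C_b^2$ for the functions with bounded continuous derivatives of orders zero to two, and $C_0(\overline\Omega)$ for the continuous functions on the closed half-space that vanish at infinity. The state space is
\[
 \cX=\big\{\min\{x,1\}\,e^{-|X|}f(X)\ \big|\ f\in C_0(\overline\Omega)\big\},
\]
with the norm $\|\cdot\|$ given by $\sup|f|$. For $p\in\cX$ the flux $j_p(\xi)=\lim_{x\to0}p(x,\xi)/x$ exists, and $p\mapsto\int j_p\dd\xi$ is a bounded functional. The letter $C$ denotes constants that may change from line to line.

We use the local $W^{2,1}_q$ and Schauder estimates and the maximum principles for linear parabolic equations~\cite{Lieberman}, and Gronwall's lemma with the kernel $(t-s)^{-1/2}$~\cite[Sec.~7.1]{Henry}.

\subsection{The Fokker-Planck equation with threshold and reset}

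Equation~\eqref{eq:plant} describes a process that follows
\[
 \mathrm{d}X_t=\big(b(t,X_t)-\Gamma X_t-v(t)e_1\big)\dd t+\sqrt2\dd W_t
\]
in $\Omega$ and jumps from $(0,\xi)$ to $(R,\xi+\xi_R)$ when it reaches the boundary. Any other constant isotropic noise is reduced to this one by a dilation, which does not change the firing rate. Throughout we assume:
\begin{itemize}
\item[(A1)] $R>0$, $\xi_R\in\R^{n-1}$, and $\Gamma=\diag(\gamma,\Gamma')$ is symmetric and positive definite.
\item[(A2)] $b\in C_b^2([0,\infty)\times\overline\Omega;\R^n)$, and $(\Gamma'\xi)\cdot\nabla_\xi b_1$ is bounded.
\item[(A3)] $g\in C^1(\R)$, and $h:[0,\infty)\times\R\to\R$ is locally Lipschitz and bounded on $[0,\infty)\times I$ for every compact interval $I$.
\end{itemize}
Thus $x$ and $\xi$ may interact with arbitrary strength, but through bounded functions. When $b_1$ depends on $\xi$, the marginal density of $x$ does not satisfy a closed equation. Disturbances enter through $b$ and $h$. We do not treat additive disturbances of the density as in~\cite{Berger}, since these may destroy its positivity.

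\subsection{Control objective}

For $\nu\in(0,1)$ let $\cY^\nu$ be the set of bounded functions $y_{\rm ref}:[0,\infty)\to\R$ with
\[
 \inf_{t\ge0}y_{\rm ref}(t)>0,\qquad \sup_{t\ne s}\frac{|y_{\rm ref}(t)-y_{\rm ref}(s)|}{|t-s|^\nu}<\infty .
\]
As in~\cite{Berger}, let $\Phi$ be the set of $\varphi\in C^1([0,\infty))$ such that $\varphi(t)>0$ for $t>0$, $\liminf_{t\to\infty}\varphi(t)>0$, and $\dot\varphi/(1+\varphi)$ is bounded. The tracking error is $e=\chi(y)-\chi(y_{\rm ref})$, where
\begin{equation}\label{eq:chi}
 \chi=\log,\qquad\text{or}\qquad \chi=\mathrm{id}\ \text{ and }\ \inf_{t>0}\big(y_{\rm ref}(t)-1/\varphi(t)\big)>0 .
\end{equation}
The first choice measures the relative error and admits every $\varphi\in\Phi$. The second measures the absolute error and requires a funnel of positive rates.

The objective is $\sup_{t\ge0}\varphi(t)|e(t)|<1$ with bounded input and state. If $\varphi(0)=0$, the initial error is unrestricted. If $\varphi(t)\to\infty$, the objective includes asymptotic tracking.

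\subsection{Organization of the present paper}

Section~\ref{sec:semigroup} collects estimates for the Fokker-Planck semigroup, and Section~\ref{sec:mild} treats the open-loop equation. The maximum principle is proved in Section~\ref{sec:max} and applied to funnel control in Section~\ref{sec:funnel}. Exact tracking and the optimality of the exponent are the subject of Section~\ref{sec:exact}. Section~\ref{sec:example} specializes the result to integrate-and-fire networks.

\section{The Fokker-Planck semigroup}\label{sec:semigroup}

Let $G_t$ be the centered Gaussian density with covariance $\Gamma^{-1}(I-e^{-2\Gamma t})$. By (A1), $\Gamma$ commutes with the reflection $x\mapsto-x$. Hence the semigroup of $p\mapsto\div(\nabla p+p\,\Gamma X)$ with Dirichlet boundary condition is
\[
 (T(t)p)(X)=\int_{\R^n}G_t\big(X-e^{-\Gamma t}X'\big)\,p^{\rm odd}(X')\dd X',
\]
where $p^{\rm odd}$ is the odd extension in $x$. The same formula applies to the reset measure $\cR p=\delta_R\otimes j_p(\cdot-\xi_R)$. After an integration by parts it also applies to $\div F$ with $F\in\cX^n$; here $F_1$ is extended evenly and the other components oddly.

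\begin{lemma}\label{lem:kernel}
$(T(t))_{t\ge0}$ is a $C_0$-semigroup on $\cX$. Let $t\in(0,1]$, let $p\in\cX$ and $F\in\cX^n$ have norm at most one, and let $f$ be one of $T(t)p$, $\sqrt t\,T(t)\div F$, $\sqrt t\,T(t)\cR p$. Then $f\in\cX$ and
\begin{equation}\label{eq:kernel}
 \|f\|\le C,\qquad |f(x,\xi)/x-j_f(\xi)|\le Ct^{-1/4}x^{1/2}e^{-|\xi|}\quad(0<x\le1).
\end{equation}
Moreover, for all $t\in(0,1]$ and $\delta>0$ there is $C_{t,\delta}$ such that
\begin{equation}\label{eq:interp}
 \|T(t)p\|\le\delta\|p\|+C_{t,\delta}\|p\|_{L^1(\Omega)},\qquad p\in\cX .
\end{equation}
\end{lemma}

\begin{proof}
Put $Y=X-e^{-\Gamma t}X'$. Then
\[
 |\nabla^kG_t(Y)|\le Ct^{-\frac{n+k}2}e^{-|Y|^2/(Ct)},\quad e^{-|X'|}\le e^{|Y|-|X|},\quad \min\{|x'|,1\}\le C(\min\{x,1\}+|Y|).
\]
For the first two choices of $f$, integration gives
\begin{equation}\label{eq:pointwise}
 |\partial_x^lf(X)|\le Ct^{-l/2}\big(\min\{x,1\}+\sqrt t\big)e^{-|X|},\qquad l=0,1,2.
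\end{equation}
For the third, integration over the hyperplanes $x'=\pm R$ gives this bound with the bracket replaced by $\exp(-(x-e^{-\gamma t}R)^2/(Ct))$, which again implies~\eqref{eq:pointwise}. Use $l=0$ for $x\ge\sqrt t$, and use $l=1,2$ together with $f(0,\xi)=0$ for $x\le\sqrt t$. This yields $\|f\|\le C$ and $|f/x-j_f|\le C\min\{1,x/\sqrt t\}e^{-|\xi|}$, hence~\eqref{eq:kernel}.

For fixed $t>0$ the matrix $e^{-\Gamma t}$ is a strict contraction. So the same argument gives these bounds with $e^{-\lambda|X|}$ in place of $e^{-|X|}$, for some $\lambda>1$. This shows $f\in\cX$. It also gives the pointwise bound needed for~\eqref{eq:interp} outside a large ball, and inside the ball we use $|T(t)p|\le C_t\,x\|p\|_{L^1}$.

Finally, restrictions of odd functions in $C_c^\infty(\R^n)$ are dense in $\cX$. For these, $T(t)p-p=\int_0^tT(s)\div(\nabla p+p\,\Gamma X)\dd s\to0$ in $\cX$ as $t\to0$.
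\end{proof}

\section{Mild solutions and their properties}\label{sec:mild}

In this section and the next, the total force $v$ is regarded as the input.

\begin{definition}
Let $v\in L^\infty(0,t_1)$ and $p_0\in\cX$. A \emph{mild solution} of~\eqref{eq:plant} on $[0,t_1]$ is a function $p\in C([0,t_1];\cX)$ such that
\begin{equation}\label{eq:mild}
 p(t)=T(t)p_0+\int_0^tT(t-s)\Big(\div\big((v(s)e_1-b(s))p(s)\big)+\cR p(s)\Big)\dd s .
\end{equation}
Its output is $y(t)=\int j_{p(t)}\dd\xi$. Solutions on $[0,\infty)$ are defined by restriction.
\end{definition}

We introduce the marginal density, its distribution function and the conditional drift,
\[
 P(t,x)=\int p(t,x,\xi)\dd\xi,\qquad Z(t,x)=\int_0^xP(t,x')\dd x',\qquad \bar b(t,x)=\frac{\int b_1p\dd\xi}{P(t,x)} .
\]
We set $P=Z=0$ for $x<0$, and $\bar b=0$ where $P=0$. If $p\ge0$, then $|\bar b|\le B:=\sup|b_1|$.

\begin{proposition}\label{prop:open}
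Let $p_0\in\cX$ be a probability density and $v\in L^\infty_{\rm loc}([0,\infty))$. Then there is a unique mild solution on $[0,\infty)$, and the following statements hold.
\begin{enumerate}
\item If $v_k\to v$ weakly-$*$ in $L^\infty(0,t_1)$, then the solutions satisfy $p_k(t)\to p(t)$ in $\cX$ for all $t\le t_1$.
\item Each $p(t)$ is a probability density.
\item Let $v$ be locally H\"older continuous on $(0,t_1]$. Then $\partial_tp$, $\nabla p$ and $\nabla^2p$ are continuous for $t\in(0,t_1]$ and $0\le x<R$, and they decay exponentially in $\xi$, locally uniformly in $(t,x)$. If $y(t)>0$ for such a $t$, then $P(t,\cdot)>0$ on $(0,R)$. In the sense of distributions on $(0,t_1)\times\R$,
\begin{equation}\label{eq:Z}
 Z_t=Z_{xx}+(\gamma x+v-\bar b)Z_x-y\,\mathbf 1_{\{0<x<R\}} .
\end{equation}
\item If $v\in L^\infty(0,\infty)$, then $p\in L^\infty(0,\infty;\cX)$.
\end{enumerate}
\end{proposition}

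\begin{proof}
By Lemma~\ref{lem:kernel}, \eqref{eq:mild} is a linear Volterra equation whose kernel has norm $O((t-s)^{-1/2})$. This gives existence and uniqueness, as well as
\begin{equation}\label{eq:growth}
 \|p(s)\|\le C\|p(t)\|\qquad(t\le s\le t+1),
\end{equation}
where $C$ depends only on the plant and on $\|v\|_{L^\infty(t,t+1)}$.

We show (i). The difference $p_k-p$ solves the Volterra equation for $v_k$ with inhomogeneity
\[
 \int_0^t(v_k-v)(s)\,T(t-s)\partial_xp(s)\dd s .
\]
This is uniformly bounded. It tends to zero in $\cX$ for each $t$, because $s\mapsto T(t-s)\partial_xp(s)$ is Bochner integrable. Gronwall's lemma and dominated convergence give the claim.

We show (ii) and (iii), first for locally H\"older continuous $v$. Put $p^{(0)}=0$, and let $p^{(k+1)}$ solve~\eqref{eq:mild} with $\cR p$ replaced by the given source $\cR p^{(k)}$. The Volterra estimate shows that $p^{(k)}\to p$. The Dirichlet problem without reset preserves positivity, since its solution operator is the transition operator of the diffusion killed at $x=0$. Hence all $p^{(k)}$, and therefore $p$, are nonnegative.

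In the strip $0<x<R$, the continuous function $p$ solves a parabolic equation with H\"older coefficients, and it vanishes at $x=0$. Local $L^q$ and Schauder theory up to the flat boundary gives the stated regularity. On cylinders of radius comparable to $1/(1+|\xi|)$ the rescaled coefficients are bounded. Thus the constants grow polynomially in $|\xi|$, and the derivatives inherit exponential decay from $p$. Positivity of $P$ follows from the strong maximum principle. Integrating over $\xi$ and extending by zero, we obtain
\begin{equation}\label{eq:P}
 P_t=P_{xx}+\big((\gamma x+v-\bar b)P\big)_x+y(\delta_R-\delta_0).
\end{equation}
This implies~\eqref{eq:Z} and conservation of mass. For general $v$, statement (ii) follows from (i) by mollifying $v$.

We show (iv). By~\eqref{eq:kernel} and~\eqref{eq:growth},
\[
 \|p(t+1)-T(\eps)p(t+1-\eps)\|\le C\sqrt\eps\,\|p(t)\|\qquad(t\ge0,\ 0<\eps\le1).
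\]
Choose first $\eps$ and then $\delta$ in~\eqref{eq:interp} small. Since the mass is one, we get $\|p(t+1)\|\le\frac12\|p(t)\|+C$ for all $t\ge0$.
\end{proof}

The next lemma makes precise in which sense the relative degree is one half.

\begin{lemma}\label{lem:half}
In the situation of Proposition~\ref{prop:open}, put $f(s)=v(s)y(s)-\int b_1(s,0,\xi)j(s,\xi)\dd\xi$. For $a\ge0$ and $t\in[a,a+1]$,
\begin{equation}\label{eq:abel}
 y(t)=\int_a^t\frac{f(s)}{\sqrt{\pi(t-s)}}\dd s+\varrho(t),
\end{equation}
where $\varrho$ is $\frac34$-H\"older continuous on $[a+\delta,a+1]$ for each $\delta\in(0,1)$. Its H\"older constant is bounded in terms of the plant, $\delta$, $\|p(a)\|$ and $\|v\|_{L^\infty(a,a+1)}$. In particular, $y$ is locally $\frac12$-H\"older continuous on $(0,\infty)$.
\end{lemma}

\begin{proof}
We may take $a=0$. The total flux of $T(t)p$ is $\int_\Omega k_t(x)p\dd X$, where
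\[
 k_t(x)=\frac{\dot\lambda(t)\,x}{\sqrt{4\pi\lambda(t)^3}}\,e^{-x^2/(4\lambda(t))},\qquad\lambda(t)=\frac{e^{2\gamma t}-1}{2\gamma}.
\]
Hence~\eqref{eq:mild} gives
\[
 y(t)=\int_\Omega k_tp_0\dd X+\int_0^t\Big(k_{t-s}(R)y(s)-\int_\Omega\partial_xk_{t-s}\,(v(s)-b_1(s))p(s)\dd X\Big)\dd s .
\]
The first term is smooth for $t>0$. By~\eqref{eq:kernel} and~\eqref{eq:mild},
\[
 \int(v(s)-b_1)p(s,x,\xi)\dd\xi=f(s)x+O\big(s^{-1/4}x^{3/2}\big)\qquad(x>0).
\]
Moreover, for $\tau\in(0,1]$ and $l=0,1$,
\[
 -\int_0^\infty x\,\partial_xk_\tau\dd x=\frac{\dot\lambda(\tau)}{\sqrt{\pi\lambda(\tau)}},\qquad
 \int_0^\infty x^{3/2}|\partial_\tau^l\partial_xk_\tau|\dd x\le C\tau^{-1/4-l}.
\]
Therefore $\varrho(t)=\int k_tp_0\dd X+\int_0^tI(t-s,s)\dd s$ with $|\partial_\tau^lI(\tau,s)|\le Cs^{-1/4}\tau^{-1/4-l}$. To estimate $\varrho(t+\eps)-\varrho(t)$, use $l=0$ where $t-s\le\eps$ and $l=1$ elsewhere. This gives $C_\delta\,\eps^{3/4}$. The same splitting shows that the integral in~\eqref{eq:abel} is $\frac12$-H\"older continuous.
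\end{proof}

The bound on $\varrho$ obtained here grows faster than linearly with the size of $v$. So~\eqref{eq:abel} does not show that a large input dominates the remainder, and a high-gain argument needs a different tool.

\section{A maximum principle for the firing rate}\label{sec:max}

\begin{theorem}\label{thm:max}
Let $t_0>0$, $0<y_-\le y_+$, $\nu\in(\frac12,1)$ and $\Lambda\ge0$. Fix a probability density $p_0\in\cX$ and an input on $[0,t_0]$. Then there is a constant $C_*$ with the following property.

Let $t_1>t_0$, and let $v$ be a bounded extension of this input to $[0,t_1]$ which is locally H\"older continuous on $(0,t_1]$. Assume that $y_-\le y\le y_+$ on $[0,t_1]$ and that, for a sign $\sg\in\{-1,1\}$,
\begin{equation}\label{eq:touch}
 \sg\big(y(t)-y(t_1)\big)\le\Lambda(t_1-t)^\nu\qquad\text{for all }t\in[t_0,t_1].
\end{equation}
Then
\[
 -\sg\,v(t_1)\le C_*\sqrt L,\qquad\text{where}\quad
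 L=\begin{cases}1,&\text{if $b_1$ does not depend on $\xi$},\\ 1+\max_{[t_0,t_1]}|v|,&\text{otherwise.}\end{cases}
\]
\end{theorem}

For the rest of this section we work under these hypotheses. Constants may depend on the plant, on $t_0,y_\pm,\nu,\Lambda$ and on $p|_{[0,t_0]}$. They \emph{do not depend on $t_1$ or on the extension $v$}. We first bound the marginal density at a fixed distance from the threshold.

\begin{lemma}\label{lem:interior}
There are $x_0\in(0,R)$ and $c_0,C_0>0$ such that, for all $t\in[t_0,t_1]$, we have $P(t,\cdot)\le C_0$ on $\R$ and $P(t,\cdot)\ge c_0$ on $[x_0/2,x_0]$.
\end{lemma}

\begin{proof}
\emph{Step 1}: We remove the input by a change of coordinates. Put $\tau_0=\frac12\min\{t_0,1\}$ and fix $t\in[t_0,t_1]$. For $s\in[t-2\tau_0,t]$ and $z\in\R$ let
\[
 a(s)=e^{\gamma(s-t)},\qquad\sigma(s)=-\int_s^ta(s')v(s')\dd s',\qquad U(s,z)=Z\Big(s,\frac{z-\sigma(s)}{a(s)}\Big).
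\]
Then $0\le U\le1$, $e^{-\gamma}\le a\le1$ and $U(t,\cdot)=Z(t,\cdot)$. Since $y>0$, we have $U(s,z)>0$ exactly for $z>\sigma(s)$. By~\eqref{eq:Z},
\begin{equation}\label{eq:U}
 U_s=a^2U_{zz}-a\bar b\,U_z-y\,\mathbf 1_{\{\sigma<z<\sigma+aR\}} .
\end{equation}
The coefficients and the source are bounded independently of $v$. The interior $W^{2,1}_q$ estimate with $q>3$ and the Sobolev embedding give, on $[t-\tau_0,t]\times\R$,
\begin{equation}\label{eq:Ureg}
 0\le U_z\le C_0,\qquad|U(s,z)-U(s',z)|\le C_0|s-s'|^{1/2}.
\end{equation}
In particular $P(t,\cdot)\le C_0$. Choose $d>0$, $\eps>0$ and $\tau\in(0,\tau_0]$, in this order, such that
\[
 d=\min\Big\{\frac{e^{-\gamma}R}5,\frac1{8C_0}\Big\},\qquad\eps(2+Bd)<y_-,\qquad C_0\sqrt\tau\le\min\Big\{\frac{\eps d^2}4,\frac18\Big\}.
\]

\emph{Step 2}: We show that $\sigma\le d$ on $[t-\tau,t]$. The argument uses a quadratic barrier, as in the nondegeneracy lemma for obstacle problems~\cite{Caffarelli}. Suppose that $\sigma(s_0)>d$ for some $s_0\in[t-\tau,t]$, and let $s_1\in(s_0,t]$ be the first zero of $\sigma$ after $s_0$. On $[s_0,s_1]\times[0,d]$ consider
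\[
 U(s,z)-\eps\,(z-d/2)_+^2 .
\]
This function is nonpositive for $s=s_0$ and for $z=0$, where $U$ vanishes. It is nonpositive for $z=d$ by~\eqref{eq:Ureg}. At a positive maximum we would have $U>0$, hence $\sigma<z<d<\sigma+aR$. There~\eqref{eq:U} holds classically, with $U_s\ge0$, $0\le U_z\le\eps d$ and $U_{zz}\le2\eps$. This gives $0\le2\eps+B\eps d-y_-$, which is false. So the function is nonpositive, and $U(s_1,d/2)=0$. This contradicts $\sigma(s_1)=0$.

\emph{Step 3}: We bound the mean $m(t)=\int xP(t,x)\dd x$. By~\eqref{eq:P}, $\dot m\le-\gamma m-v+B+Ry_+$. Step~2 therefore gives
\[
 m(t)\le e^{-\gamma\tau}m(t-\tau)+d+(B+Ry_+)\tau .
\]
Since $t\in[t_0,t_1]$ was arbitrary, iteration shows that $m\le m_*$ on $[0,t_1]$, for a constant $m_*\ge d$.

\emph{Step 4}: By Markov's inequality $Z(t,4m_*)\ge3/4$, while $Z(t,2d)\le2dC_0\le1/4$. With~\eqref{eq:Ureg} we obtain
\[
 \int_{2d}^{4m_*}U_z(s,z)\dd z\ge\tfrac14\qquad(t-\tau\le s\le t).
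\]
On $(t-\tau,t)\times(d,\infty)$ the indicator function in~\eqref{eq:U} is nonincreasing in $z$, by Step~2. Hence $q=U_z$ is a nonnegative weak supersolution of $q_s=(a^2q_z-a\bar bq)_z$ there. The weak Harnack inequality~\cite{Trudinger}, \cite[Ch.~VI]{Lieberman} states that such a function satisfies
\[
 \int_{t-3\tau/4}^{t-\tau/2}\int_{2d}^{4m_*}q\dd z\dd s\le C\inf_{(t-\tau/4,t)\times(2d,4m_*)}q,
\]
with $C$ depending only on $\gamma,B,\tau,d,m_*$. By continuity $P(t,\cdot)\ge c_0>0$ on $[2d,4m_*]$. Take $x_0=4d$.
\end{proof}

Next we extend these bounds to the threshold. Only boundedness of $\bar b$ is available, so we do not differentiate the equation. We use instead Kruzhkov's method of doubling the space variable~\cite{Kruzhkov}; see also~\cite{AC}.

\begin{lemma}\label{lem:linear}
There are $c_1,C_1>0$ such that $c_1x\le P(t,x)\le C_1x$ on $[t_0,t_1]\times[0,x_0]$.
\end{lemma}

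\begin{proof}
Let $\zeta=\sqrt{2Z}$. Then $\zeta_x=P/\zeta$ is continuous and positive on $[t_0,t_1]\times[0,x_0]$, with $\zeta_x(t,0)=\sqrt{y(t)}$. For $x>0$, equation~\eqref{eq:Z} becomes
\begin{equation}\label{eq:zeta}
 \zeta_t=\zeta_{xx}+\frac{\zeta_x^2-y}\zeta+(\gamma x+v-\bar b)\zeta_x .
\end{equation}
By Lemma~\ref{lem:interior}, $\zeta_x$ lies between two positive constants on $[3x_0/4,x_0]$. Since $\zeta$ is increasing with values in $[0,\sqrt2]$, the same is true of $(\zeta(t,x_0)-\zeta(t,x))/(x_0-x)$ for all $x\in[0,x_0)$.

Put $\mu=B+\gamma x_0+1$, $f_-(l)=\eps(e^{\mu l}-1)$ and $f_+(l)=\eps^{-1}(1-e^{-\mu l})$. For a sufficiently small constant $\eps>0$ we have $(f_-')^2<y_-$ and $(f_+')^2>y_+$ on $[0,x_0]$, and the inequalities
\begin{equation}\label{eq:twopoint}
 f_-(x_2-x_1)\le\zeta(t,x_2)-\zeta(t,x_1)\le f_+(x_2-x_1),\qquad0\le x_1\le x_2\le x_0,
\end{equation}
hold whenever $t=t_0$ or $x_2=x_0$. We claim that they hold for all $t\in[t_0,t_1]$.

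Suppose that $D=\zeta(t,x_2)-\zeta(t,x_1)-f_-(x_2-x_1)$ has a negative minimum. At the minimum $t>t_0$ and $x_1<x_2<x_0$. Also $x_1>0$, because $\partial_{x_1}D=f_-'-\sqrt y<0$ at $x_1=0$. Thus
\[
 \zeta_x(t,x_1)=\zeta_x(t,x_2)=f_-',\qquad\zeta_{xx}(t,x_2)\ge f_-'',\qquad\zeta_{xx}(t,x_1)\le-f_-'' .
\]
We subtract~\eqref{eq:zeta} at the two points. The terms containing $v$ cancel, and
\[
 0\ge D_t\ge2f_-''+\big((f_-')^2-y\big)\Big(\frac1{\zeta(t,x_2)}-\frac1{\zeta(t,x_1)}\Big)-(2B+\gamma x_0)f_-' .
\]
The middle term is nonnegative and $f_-''=\mu f_-'$. So the right-hand side is positive, a contradiction.

Now define $D$ with $f_+$ and suppose that it has a positive maximum. Again $x_1>0$, because $\partial_{x_1}D=f_+'-\sqrt y>0$ at $x_1=0$. As before,
\[
 0\le D_t\le2f_+''+\big((f_+')^2-y\big)\Big(\frac1{\zeta(t,x_2)}-\frac1{\zeta(t,x_1)}\Big)+(2B+\gamma x_0)f_+'<0,
\]
since $f_+''=-\mu f_+'$. This proves~\eqref{eq:twopoint}. Hence $\eps\mu\le\zeta_x\le\mu/\eps$, and the lemma follows from $P=\zeta\zeta_x$.
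\end{proof}

The input appears in the second-order term of the expansion of $P$ at $x=0$. To reach that order we first remove the dependence of the normal drift on $\xi$.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
\emph{Step 1}: We introduce a weighted marginal. For $0\le x\le x_0$ put
\[
 \beta(t,x)=b_1(t,x,0)-\gamma x,\qquad
 \omega(t,x,\xi)=\exp\Big(-\frac12\int_0^x\big(b_1(t,x',\xi)-b_1(t,x',0)\big)\dd x'\Big),
\]
and $\tilde P=\int\omega p\dd\xi$. The weight satisfies $2\omega_x+(b_1-\gamma x)\omega=\beta\omega$. Multiplying~\eqref{eq:plant} by $\omega$ and integrating over $\xi$, we therefore get
\begin{equation}\label{eq:Ptilde}
 \tilde P_t=\tilde P_{xx}+\big((v-\beta)\tilde P\big)_x+V\tilde P,
\end{equation}
where
\[
 V\tilde P=\int\big(\omega_t+\Delta\omega+(b-\Gamma X-ve_1)\cdot\nabla\omega\big)p\dd\xi .
\]
By (A2), $|V|\le C(1+|v|)$. If $b_1$ does not depend on $\xi$, then $\omega=1$ and $V=0$. In both cases $|V|+|\beta_x|\le CL$. Moreover $C^{-1}\le\omega\le C$, and $\tilde P_x(t,0)=y(t)$.

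From now on let
\[
 \zeta(t,x)=\Big(2\int_0^x\tilde P(t,x')\dd x'\Big)^{1/2},\qquad\eta=\zeta_x=\tilde P/\zeta .
\]
Then $\eta(t,0)=\sqrt{y(t)}$, and Lemma~\ref{lem:linear} gives constants with $0<c_2\le\eta\le C_2$. At $x=0$, equation~\eqref{eq:Ptilde} reads $\tilde P_{xx}=(\beta-v)y$. Taylor expansion of $\tilde P$ thus yields, for each fixed $t$,
\begin{equation}\label{eq:expansion}
 \log\eta(t,x)=\tfrac12\log y(t)+\tfrac13\big(\beta(t,0)-v(t)\big)x+o(x)\qquad(x\to0).
\end{equation}

\emph{Step 2}: We derive the comparison identity. Let $E=\int_0^xV\tilde P\dd x'$, so that $|E|\le CL\zeta^2$ and $E_x=V\zeta\eta$. Integration of~\eqref{eq:Ptilde} gives
\[
 \zeta_t=\eta_x+\frac{\eta^2-y}\zeta+(v-\beta)\eta+\frac E\zeta .
\]
Differentiating in $x$, we find for $\ell=\log\eta$ that
\[
 \ell_t=\ell_{xx}+\ell_x^2+\frac{2\eta\ell_x}\zeta-\frac{\eta^2-y}{\zeta^2}+(v-\beta)\ell_x+O(L).
\]
Let $\psi(t,\zeta)$ be smooth for $\zeta>0$, denote its $\zeta$-derivatives by primes, and put $F(t,x)=\ell(t,x)-\psi(t,\zeta(t,x))$. At a point with $x>0$ and $F_x=0$ we have $\ell_x=\psi'\eta$. The terms containing $v-\beta$ cancel there, and
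\begin{equation}\label{eq:identity}
 \frac{F_t-F_{xx}}{\eta^2}=\psi''+(\psi')^2+\frac{2\psi'}\zeta-\frac{1+\zeta\psi'}{\zeta^2}\Big(1-\frac y{\eta^2}\Big)-\frac{\psi_t}{\eta^2}+O\big(L(1+\zeta|\psi'|)\big).
\end{equation}

\emph{Step 3}: We define the barrier and check the boundary values. Put
\[
 A=\frac\Lambda{2y_-},\qquad M=\frac{A(6+c_2^{-2})}{(2\nu-1)(2\nu+2)},\qquad r_0=\frac{3C_2}{c_2},
\]
and, with a parameter $\kappa\ge1$,
\[
 \psi(t,\zeta)=\tfrac12\log y(t_1)+\sg\big(\log(1+\kappa\zeta)+\theta(t,\zeta)\big),\qquad
 \theta(t,\zeta)=A(t_1-t+\zeta^2)^\nu-M\zeta^{2\nu}.
\]
Write $r=\kappa\zeta$, $\psi_0=\psi(t,0)$ and $\vartheta=\theta(t,\zeta)-\theta(t,0)$. Then
\begin{equation}\label{eq:small}
 |\vartheta|+|\zeta\theta'|\le3(A+M)\zeta^{2\nu},\qquad\vartheta\ge-M\zeta^{2\nu}.
\end{equation}
We work on the compact set
\[
 S_\kappa=\big\{(t,x)\in[t_0,t_1]\times[0,x_0]\ \big|\ \kappa\zeta(t,x)\le r_0\big\}.
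\]
If $\kappa$ exceeds a suitable constant, then on $S_\kappa$ we have $x<x_0$, $\zeta\le1$, $M\zeta^{2\nu}\le1$ and $|\zeta\theta'|\le1/(1+r_0)$. The last inequality implies $|\zeta\psi'|\le1$.

We claim that $\sg F\le0$ on the parabolic boundary of $S_\kappa$. At $x=0$, assumption~\eqref{eq:touch} gives
\begin{equation}\label{eq:at0}
 \sg F(t,0)=\sg\big(\tfrac12\log y(t)-\psi_0\big)=\tfrac\sg2\log\frac{y(t)}{y(t_1)}-A(t_1-t)^\nu\le0 .
\end{equation}
Where $r=r_0$, we have $\sg F\le\log(C_2/c_2)-\log(1+r_0)+1\le0$. At the fixed time $t_0$, \eqref{eq:expansion} gives $|\ell(t_0,x)-\ell(t_0,0)|\le C\zeta$. With~\eqref{eq:small} and~\eqref{eq:at0} it follows that
\[
 \sg F(t_0,x)\le\Big(C+M-\frac\kappa{1+r_0}\Big)\zeta\le0,
\]
again if $\kappa$ exceeds a constant.

\emph{Step 4}: We show that $\sg F\le0$ on $S_\kappa$ for $\kappa=C_3\sqrt L$ with a large constant $C_3$. Otherwise $\sg F$ has a positive maximum, which by Step~3 is attained at a point with $t>t_0$ and $0<r<r_0$. There $F_x=0$ and $\sg(F_t-F_{xx})\ge0$. From $\sg F>0$ and~\eqref{eq:at0} we obtain
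\[
 \sg\,y/\eta^2\le\sg\,e^{-2(\psi-\psi_0)} .
\]
Define $Q(a_1,a_2)=a_2^2+2a_2-(1+a_2)(1-e^{-2a_1})$. Since $1+\zeta\psi'\ge0$ and $-\sg\psi_t=-\theta_t\le A\zeta^{2\nu-2}$, identity~\eqref{eq:identity} gives
\begin{equation}\label{eq:atmax}
 0\le\sg\big(\zeta^2\psi''+Q(\psi-\psi_0,\zeta\psi')\big)+Ac_2^{-2}\zeta^{2\nu}+CL\zeta^2 .
\end{equation}
The arguments are
\[
 \psi-\psi_0=\sg\big(\log(1+r)+\vartheta\big),\quad
 \zeta\psi'=\sg\Big(\frac r{1+r}+\zeta\theta'\Big),\quad
 \zeta^2\psi''=\sg\Big(\zeta^2\theta''-\frac{r^2}{(1+r)^2}\Big).
\]
Without the terms involving $\theta$, the first summand in~\eqref{eq:atmax} equals
\[
 -\frac{r^2}{(1+r)^3}\quad\text{if }\sg=1,\qquad
 -\frac{2r^2}{(1+r)^2}-\frac{r^2}{1+r}\quad\text{if }\sg=-1 .
\]
In both cases it is at most $-\kappa^2\zeta^2/(1+r_0)^3$. We have $\nabla Q(0,0)=(-2,2)$, and $\nabla Q$ is Lipschitz on bounded sets. By~\eqref{eq:small}, the terms involving $\theta$ therefore add
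\[
 \zeta^2\theta''+2\zeta\theta'-2\vartheta+O\big((r+\zeta^{2\nu})\zeta^{2\nu}\big).
\]
The error is $O(\kappa\zeta^2)$, because $2\nu>1$ and $\zeta\le1$. The function $\theta_1=(t_1-t+\zeta^2)^\nu$ satisfies $0\le\theta_1'\le2\zeta^{2\nu-1}$ and $\theta_1''\le2\zeta^{2\nu-2}$. Hence
\[
 \zeta^2\theta''+2\zeta\theta'-2\vartheta\le\big(6A-M(2\nu-1)(2\nu+2)\big)\zeta^{2\nu}=-Ac_2^{-2}\zeta^{2\nu}.
\]
Inserting these estimates into~\eqref{eq:atmax} and dividing by $\zeta^2$, we arrive at
\[
 0\le-\frac{\kappa^2}{(1+r_0)^3}+C\kappa+CL .
\]
Since $L\ge1$, this is false for $\kappa=C_3\sqrt L$ with $C_3$ large.

\emph{Step 5}: At $t=t_1$ we have $\theta=(A-M)\zeta^{2\nu}=o(x)$ and $\zeta=\sqrt{y(t_1)}\,x+o(x)$. We divide $\sg F(t_1,x)\le0$ by $x$, let $x\to0$ and use~\eqref{eq:expansion}. The result is
\[
 \sg\big(\beta(t_1,0)-v(t_1)\big)\le3\kappa\sqrt{y_+}.
\]
The theorem follows with $C_*=B+3C_3\sqrt{y_+}$.
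\end{proof}

\section{Funnel control}\label{sec:funnel}

The design parameters in~\eqref{eq:controller} are $\varphi\in\Phi$, a bijection $\alpha\in C^1([0,1);[1,\infty))$ and a function $N\in C^1([0,\infty);\R)$. The force exerted by the controller is $\mathcal G(w)=g\big(N(\alpha(w^2))w\big)$. For $r\in[0,1)$ put
\[
 H(r)=\min\{-\mathcal G(r),\,\mathcal G(-r)\},\qquad K(r)=\max_{|w|\le r}|\mathcal G(w)| .
\]
Thus $H(r)$ is the restoring force available at $|w|=r$, and $K(r)$ is the largest force used before this level is reached. The \emph{high-gain condition} is
\begin{equation}\label{eq:HG}
 \sup_{0\le r<1}H(r)=\infty\ \text{ if $b_1$ does not depend on $\xi$},\qquad
 \sup_{0\le r<1}\frac{H(r)}{\sqrt{1+K(r)}}=\infty\ \text{ otherwise.}
\end{equation}

\begin{remark}\label{rem:HG}
(a) The first condition in~\eqref{eq:HG} follows from the hypotheses of~\cite{Berger}, namely that $N$ is surjective and
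\[
 \sup_{s\in\R}\ \min_{\delta\le|w|\le1}w\,g(-sw)=\infty\qquad\text{for some }\delta\in(0,1).
\]
Indeed, each $s$ equals $N(\alpha(r^2))$ for some $r\in[\delta,1)$, and then $rH(r)$ is at least the above minimum.

(b) Both conditions hold for $N(s)=s\cos s$ and every $\alpha$, provided that $g$ has at most linear growth and that $\iota\,u\,g(u)\ge g_0u^2$ for large $|u|$, with $g_0>0$ and an unknown sign $\iota$. To see this, choose $r_k$ with $\alpha(r_k^2)=k\pi$ and $(-1)^k=-\iota$. For large $k$ we then have $H(r_k)\ge g_0k\pi r_k$ and $K(r_k)\le Ck$.
\end{remark}

A mild solution of the closed loop is a mild solution of~\eqref{eq:plant} for which $y(t)>0$ and $|w(t)|<1$, and~\eqref{eq:force} and~\eqref{eq:controller} hold, at all times. We can now state the main result.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}. Let $y_{\rm ref}\in\cY^\nu$ with $\nu\in(\frac12,1)$, and let $\varphi$, $\alpha$, $N$ and $\chi$ be as above, with~\eqref{eq:chi} and~\eqref{eq:HG}. Let $p_0\in\cX$ be a probability density with $y(0)>0$ and $\varphi(0)|e(0)|<1$. Then the closed loop~\eqref{eq:plant}--\eqref{eq:controller} has a unique mild solution on $[0,\infty)$, and
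\begin{enumerate}
\item each $p(t)$ is a probability density, $p\in L^\infty(0,\infty;\cX)$, and $u$ and $y$ are continuous and bounded;
\item there is $r\in(0,1)$ such that $\varphi(t)|e(t)|\le r$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1}: We construct a maximal solution. In closed loop $v(t)=\mathcal V(t,y(t))$, where
\[
 \mathcal V(t,y)=\mathcal G\big(\varphi(t)(\chi(y)-\chi(y_{\rm ref}(t)))\big)+h(t,y).
\]
This function is defined on the relatively open set $\mathcal D$ of those $(t,y)\in[0,\infty)\times(0,\infty)$ for which the argument of $\mathcal G$ lies in $(-1,1)$. It is locally Lipschitz in $y$ and locally H\"older continuous in $t$. By Lemma~\ref{lem:kernel}, the right-hand side of~\eqref{eq:mild} is a contraction on a small ball around $p_0$ in $C([0,\tau];\cX)$, for small $\tau$. Hence there is a unique maximal solution on an interval $[0,t_{\max})$. By Lemma~\ref{lem:half}, $y$ and therefore $v$ are locally H\"older continuous on $(0,t_{\max})$.

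\emph{Step 2}: We choose the level $r$. Fix $t_0\in(0,t_{\max})$. Since $\varphi\in\Phi$, the function $1/\varphi$ is bounded and Lipschitz on $[t_0,\infty)$. For $\lambda\in[-1,1]$ and $t\ge t_0$ put
\[
 Y_\lambda(t)=\chi^{-1}\big(\chi(y_{\rm ref}(t))+\lambda/\varphi(t)\big).
\]
By~\eqref{eq:chi}, these functions take values in a common interval $[y_-,y_+]\subset(0,\infty)$ and have a common $\nu$-H\"older constant $\Lambda$. We enlarge the interval so that it contains $y([0,t_0])$. Then $y_-\le y\le y_+$ on $[0,t_{\max})$.

Let $C_*$ be the constant of Theorem~\ref{thm:max} for these data, and let $\bar h$ be the supremum of $|h|$ on $[0,\infty)\times[y_-,y_+]$. Put $L(r)=1$ if $b_1$ does not depend on $\xi$, and $L(r)=1+\bar h+K(r)$ otherwise. The function $H$ is bounded on compact subsets of $[0,1)$. So~\eqref{eq:HG} provides $r<1$ with
\begin{equation}\label{eq:level}
 r>\max_{[0,t_0]}|w|,\qquad H(r)>\bar h+C_*\sqrt{L(r)} .
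\end{equation}

\emph{Step 3}: We show that $|w|<r$ on $[0,t_{\max})$. Otherwise there is a first time $t_1>t_0$ with $w(t_1)=\sg r$ for some $\sg\in\{-1,1\}$. Then $\sg(y-Y_{\sg r})\le0$ on $[t_0,t_1]$, with equality at $t_1$. Consequently
\[
 \sg\big(y(t)-y(t_1)\big)\le\sg\big(Y_{\sg r}(t)-Y_{\sg r}(t_1)\big)\le\Lambda(t_1-t)^\nu\qquad(t_0\le t\le t_1).
\]
Moreover $|v|\le K(r)+\bar h$ on $[0,t_1]$. Theorem~\ref{thm:max} gives $-\sg v(t_1)\le C_*\sqrt{L(r)}$. On the other hand, the feedback law gives
\[
 -\sg v(t_1)\ge-\sg\,\mathcal G(\sg r)-\bar h\ge H(r)-\bar h .
\]
This contradicts~\eqref{eq:level}.

\emph{Step 4}: By Step~3, $u$ and $v$ are bounded on $[0,t_{\max})$. Suppose that $t_{\max}<\infty$. By Proposition~\ref{prop:open}, $p$ extends continuously to $t_{\max}$, and $(t_{\max},y(t_{\max}))\in\mathcal D$. Step~1 then continues the solution, which contradicts maximality. So $t_{\max}=\infty$ and (ii) holds. Statement (i) follows from Proposition~\ref{prop:open}\,(ii) and (iv).
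\end{proof}

\section{Exact tracking and optimality of the exponent}\label{sec:exact}

The constant in Theorem~\ref{thm:max} does not depend on how narrow the funnel is. We may therefore let the width tend to zero.

\begin{corollary}\label{cor:exact}
Assume {\rm(A1)} and {\rm(A2)}. Let $y_{\rm ref}\in\cY^\nu$ with $\nu\in(\frac12,1)$, let $p_0\in\cX$ be a probability density with $y(0)>0$, and let $t_*>0$. Then there is $v\in L^\infty(0,\infty)$ such that the output of~\eqref{eq:plant} satisfies $y(t)=y_{\rm ref}(t)$ for all $t\ge t_*$. If {\rm(A3)} holds and $g$ is surjective, then $v$ is of the form~\eqref{eq:force} with $u\in L^\infty(0,\infty)$.
\end{corollary}

\begin{proof}
Apply $v=0$ on an interval $[0,t_0]$ with $t_0<t_*$ on which $y$ stays positive. Modify $y_{\rm ref}$ on $[0,t_*]$, within $\cY^\nu$, so that $y_{\rm ref}(t_0)=y(t_0)$. For $k\ge1$ and $t\ge t_0$ apply
\[
 v=-\frac w{1-w^2},\qquad w=k\log\frac y{y_{\rm ref}} .
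\]
Since $w(t_0)=0$, the resulting input is locally H\"older continuous for $t>0$. We repeat the proof of Theorem~\ref{thm:main} with $h=0$, $\varphi=k$, $H(r)=K(r)=r/(1-r^2)$, and $w=0$ on $[0,t_0]$. The data $y_\pm$, $\Lambda$ and $p|_{[0,t_0]}$ can be chosen independently of $k$, hence so can $C_*$ and $r$.

We obtain global solutions with $|v_k|\le K(r)$, and with $|\log(y_k/y_{\rm ref})|\le1/k$ on $[t_0,\infty)$. A subsequence of $(v_k)$ converges weakly-$*$, and its limit has the required property by Proposition~\ref{prop:open}\,(i). The last assertion holds because a continuous surjection $g:\R\to\R$ has a measurable, locally bounded right inverse.
\end{proof}

For $\nu=1/2$ both Theorem~\ref{thm:main} and Corollary~\ref{cor:exact} fail, and no other controller can repair this.

\begin{proposition}\label{prop:sharp}
Assume {\rm(A1)} and {\rm(A2)}, and let $y_{\rm ref}(t)=1+|\sin\pi t|^{1/2}$, so that $y_{\rm ref}\in\cY^{1/2}$. There are no probability density $p_0\in\cX$ and input $v\in L^\infty(0,\infty)$ such that $y(t)-y_{\rm ref}(t)\to0$ as $t\to\infty$.
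\end{proposition}

\begin{proof}
We use the classical formula for the truncated Marchaud derivative of a fractional integral, cf.~\cite[\S6]{SKM}. Let $f$ be bounded and supported in an interval of length one, and let $Y(t)=\int_0^\infty f(t-s)(\pi s)^{-1/2}\dd s$. Fubini's theorem gives
\[
 \int_\eps^\infty\frac{Y(t)-Y(t-\tau)}{\tau^{3/2}}\dd\tau=\frac2{\sqrt\pi}\int_0^\infty f(t-\eps s)\,\frac{\sqrt s-\sqrt{(s-1)_+}}s\dd s .
\]
The kernel on the right is integrable. So the left-hand side is bounded by $C\|f\|_\infty$, uniformly in $\eps>0$.

Now let $v\in L^\infty(0,\infty)$. Then $p$ is bounded in $\cX$ by Proposition~\ref{prop:open}\,(iv). Apply Lemma~\ref{lem:half} with $a=t-1$ and $\delta=1/2$. The remainder is uniformly $\frac34$-H\"older continuous, and so
\[
 \Big|\int_\eps^{1/2}\frac{y(t)-y(t-\tau)}{\tau^{3/2}}\dd\tau\Big|\le C\qquad\text{for all }t\ge1,\ \eps\in(0,\tfrac12).
\]
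Suppose that $y-y_{\rm ref}\to0$, and let $t\to\infty$ through the integers. We get $\int_\eps^{1/2}(\sin\pi\tau)^{1/2}\tau^{-3/2}\dd\tau\le C$ for all $\eps$. But this integral diverges as $\eps\to0$.
\end{proof}

\section{An example: integrate-and-fire networks}\label{sec:example}

Consider the nonlinear noisy leaky integrate-and-fire model with constant noise~\cite{CCP}. The membrane potential follows
\[
 \mathrm dV_t=\big(-V_t+Jy(t)+I(t)+g_0u(t)\big)\dd t+\sqrt{2c}\dd W_t
\]
and is reset to $V_R$ when it reaches the threshold $V_F>V_R$. The connectivity $J\in\R$, the noise level $c>0$, the gain $g_0\ne0$, the potentials $V_F,V_R$ and the bounded, locally Lipschitz current $I$ are unknown. With $x=(V_F-V)/\sqrt c$ this is~\eqref{eq:plant}, \eqref{eq:force} for $n=1$ and
\[
 \gamma=1,\quad b=\frac{V_F}{\sqrt c},\quad R=\frac{V_F-V_R}{\sqrt c},\quad g(u)=\frac{g_0u}{\sqrt c},\quad h(t,y)=\frac{Jy+I(t)}{\sqrt c}.
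\]
For $J>0$ and $u=I=0$, solutions that start sufficiently concentrated near the threshold cease to exist in finite time~\cite{CCP}.

Let $y_{\rm ref}\in\cY^\nu$ with $\nu>1/2$, and apply
\[
 u=\frac w{1-w^2}\cos\frac1{1-w^2},\qquad w(t)=(e^t-1)\log\frac{y(t)}{y_{\rm ref}(t)} .
\]
By Theorem~\ref{thm:main} and Remark~\ref{rem:HG}\,(b), this one feedback law works for all values of the unknown parameters and all initial densities in $\cX$ with positive firing rate. There is no blow-up, the input is bounded, and
\[
 \Big|\log\frac{y(t)}{y_{\rm ref}(t)}\Big|<\frac1{e^t-1}\qquad\text{for all }t>0 .
\]

The same law works for the exponential integrate-and-fire model with finite threshold, since its additional drift $\Delta_Te^{(V-V_T)/\Delta_T}$ belongs to $C_b^2$ on $(-\infty,V_F]$. It also works in the presence of a saturating adaptation current $-a_1\tanh\xi_t$, where
\[
 \mathrm d\xi_t=(-\gamma'\xi_t+a_2\tanh V_t)\dd t+\sqrt2\dd W_t',
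\]
$W'$ is independent of $W$, and $\xi$ increases by $\xi_R$ at each spike. Here $n=2$, and (A1) and (A2) hold for all $a_1,a_2,\xi_R\in\R$ and $\gamma'>0$.

Our proof does not cover an unbounded coupling between $x$ and $\xi$, a noise level that depends on the firing rate, or an input gain that varies across the population. In the last case the cancellation of $v$ in Section~\ref{sec:max} is lost, and we do not know whether funnel control remains feasible.

\end{document}
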